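\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bv}[1]{\mathbf{#1}}

\begin{document}

\title{The Exponent of a Product of Interleaved Kronecker Powers Is NP-Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee and Yang expressed the exponent of a Kronecker product through those of its factors, which avoids a search for the partial distances of a large matrix. We show that, unless $\mathrm{P}=\mathrm{NP}$, no such shortcut extends to ordinary products of Kronecker powers with interleavers, even approximately. For every $\epsilon>0$, it is NP-hard to distinguish binary polarizing matrices of exponent at most $\epsilon$ from those of exponent at least $1-\epsilon$. This holds even for matrices given as a product of permutation matrices and at most $8000$ copies of a Kronecker power of Ar{\i}kan's $2\times2$ matrix. For unrestricted $l\times l$ matrices, and under randomized reductions, the upper threshold can be raised to the Gilbert--Varshamov value $1-(\gamma+\epsilon)/\log_2 l$, where $\gamma\approx3.65$. The lower threshold cannot tend to zero unless NP has subexponential-time algorithms. The reductions start from Song's hardness theorem for the nearest codeword problem.
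\end{abstract}

\begin{IEEEkeywords}
Polar codes, exponent, partial distances, Kronecker product, interleaver, hardness of approximation.
\end{IEEEkeywords}

\section{Introduction}

Polar codes achieve the capacity of symmetric binary-input memoryless channels under successive cancellation decoding \cite{Arikan}. The speed at which their error probability decays is governed by the \emph{exponent} $E(G)\in[0,1]$ of the underlying $l\times l$ matrix $G$ \cite{AT,KSU}. Korada \emph{et al.} \cite{KSU} showed that $E(G)$ is the mean base-$l$ logarithm of the partial distances of $G$. Matrices of large exponent have been sought in \cite{KSU,Presman,Trofimiuk}, and the cost of evaluating partial distances is one of the obstacles. Lee and Yang \cite{LY} pointed to this obstacle for $l>31$. They bypassed it for Kronecker products by proving that partial distances multiply, so that the exponent of the product is a weighted mean of those of the factors (see also \cite{Benammar}).

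A partial distance is the distance from a vector to a linear code. Such a distance is NP-hard to compute \cite{BMT} and to approximate within any constant factor \cite{ABSS}. Hardness within a polynomial factor was obtained by OpenAI \cite{OpenAI}, and Song \cite{Song} raised the factor to $\nu^{1-\delta}$ for codes of length $\nu$ (see \cite{Gao} for an exposition). For polarizing matrices, Fazeli and Vardy \cite{FV} showed that the polarization behavior on the erasure channel is NP-hard to compute. These results leave open whether $E(G)$ can be estimated to within, say, $0.01$. One partial distance moves $E(G)$ by at most $1/l$. Moreover, the usual amplification by Kronecker powers has no effect here, since $E(G^{\otimes k})=E(G)$ by \cite{LY}. We know of no earlier inapproximability result for the exponent.

This paper gives a lower bound that limits every extension of the Lee--Yang formula. We prove that it is NP-hard to distinguish $E(G)\le\epsilon$ from $E(G)\ge1-\epsilon$. The hard matrices are products of permutation matrices and at most $8000$ Kronecker powers of Ar{\i}kan's matrix, and this number does not depend on $\epsilon$. Thus, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time estimate for such products has a worst-case additive error bounded below $1/2$, the error of always answering $1/2$. For unrestricted matrices, a randomized reduction raises $1-\epsilon$ to the Gilbert--Varshamov bound on the exponent. Song's theorem is used as a black box. Our contribution is to make almost all partial distances of one highly structured matrix encode a single decoding problem, with a gap almost as large as the matrix.

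Section II fixes the notation and states the results that we quote. Section III shows how to build sparse linear maps from a bounded number of Kronecker powers. Section IV contains the reductions. Section V gives an example and shows that the thresholds leave little room for improvement, and Section VI concludes the paper.

\section{Preliminaries}

\subsection{Basic Notation and Definitions}

Unless stated otherwise, vectors are binary row vectors and matrices act on the right. We write $w(\bv x)$ for the Hamming weight, $d(\bv b,\mathcal C)$ for the distance from $\bv b$ to a code $\mathcal C$, and $I_k$ for the $k\times k$ identity matrix. Logarithms without a base are binary. We use the rule $(A\otimes B)(A'\otimes B')=AA'\otimes BB'$ freely. Let
\[
G_2=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad
P=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
Direct multiplication gives
\begin{equation}\label{eq:braid}
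G_2^2=I_2,\qquad PG_2PG_2P=G_2 .
\end{equation}
The last row and the first column of $G_2^{\otimes a}$ consist of ones.

\subsection{Partial Distances and the Exponent}

\begin{definition}[\cite{KSU}]\label{def:exp}
The partial distances and the exponent of an invertible $l\times l$ matrix $G$ are
\begin{align*}
D_{G,i}&=\min\{w(\bv uG): u_1=\dots=u_{i-1}=0,\ u_i=1\},\\
E(G)&=\frac1l\sum_{i=1}^l\log_l D_{G,i}.
\end{align*}
\end{definition}

An invertible matrix is \emph{polarizing} if no column permutation makes it upper triangular. All partial distances of an invertible upper triangular matrix are $1$. Hence $G$ is polarizing whenever some $D_{G,i}\ge2$.

\begin{theorem}[Lee and Yang \cite{LY}]\label{thm:LY}
For polarizing matrices $A_1,\dots,A_k$, the row of $A_1\otimes\dots\otimes A_k$ indexed by $(i_1,\dots,i_k)$ has partial distance $D_{A_1,i_1}\cdots D_{A_k,i_k}$.
\end{theorem}

Throughout, $A$ denotes the $16\times16$ matrix of \cite{KSU} with $E(A)>0.518$.

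\subsection{Nearest Codewords and Expanders}

\begin{theorem}[Song \cite{Song}]\label{thm:song}
Fix $0<\delta<1$. Given a binary linear code $\mathcal C$ of length $\nu$, a vector $\bv b$ and a radius $k$, it is NP-hard under deterministic polynomial-time many-one reductions to distinguish $d(\bv b,\mathcal C)\le k$ from $d(\bv b,\mathcal C)>\nu^{1-\delta}k$.
\end{theorem}

Let $Q$ be a matrix with $\nu$ rows and at most $\nu$ columns such that $\mathcal C=\{\bv v:\bv vQ=\bv 0\}$, and put $\bv t=\bv bQ$. Then $d(\bv b,\mathcal C)$ equals
\[
\Delta=\min\{w(\bv v):\bv vQ=\bv t\}.
\]
Instances with $k<1$, with $k\ge\nu^\delta$, or with bounded $\nu$ are easy to decide and can be replaced by fixed instances. So Theorem \ref{thm:song} maps satisfiable formulas to pairs $(Q,\bv t)$ with $\Delta\le\nu^\delta$ and unsatisfiable formulas to pairs with $\Delta\ge\nu^{1-\delta}$, and we may assume that $\nu$ is large.

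\begin{theorem}[Guruswami, Umans and Vadhan \cite{GUV}]\label{thm:guv}
Fix $\beta>0$. For $2\le K\le l$, one can construct in time polynomial in $l$ a bipartite multigraph with $l$ left vertices, left degree $d=O(\log l\log K)^{1+1/\beta}$ and at most $d^2K^{1+\beta}$ right vertices, in which any $k\le K$ left vertices have at least $3dk/4$ neighbors.
\end{theorem}

At least $dk/2$ of these neighbors receive exactly one of the $dk$ edges. Reduce the biadjacency matrix modulo $2$ and write each column twice. This gives a matrix $V$ with $l$ rows, each of weight at most $\kappa$, and with at most $\kappa K^{1+\beta}$ columns, such that
\begin{equation}\label{eq:expand}
w(\bv xV)\ge w(\bv x)\quad\text{whenever } w(\bv x)\le K .
\end{equation}
Here $\kappa=(\log l)^{O(1)}$ can be chosen independently of $K$. We apply $V$ to shorter vectors by padding them with zeros.

\section{Products of Interleaved Kronecker Powers}

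In this section $l=2^n$.

\begin{definition}
An $l\times l$ matrix has \emph{depth at most $s$} if it equals
\[
\Pi_0\,G_2^{\otimes n}\,\Pi_1\,G_2^{\otimes n}\cdots G_2^{\otimes n}\,\Pi_{s'}
\]
for some $s'\le s$ and some permutation matrices $\Pi_0,\dots,\Pi_{s'}$.
\end{definition}

Depth is subadditive under multiplication. It is unchanged by renumbering the coordinates and, by \eqref{eq:braid}, by inversion. Every depth bound below comes with a factorization computable in time polynomial in $l$.

\begin{lemma}\label{lem:cells}
Partition the coordinates into ordered cells of size $2^b$. Suppose that $R$ acts on each cell as $I_{2^{b-a}}\otimes G_2^{\otimes a}$, where $a\in\{0,\dots,b\}$ may depend on the cell. Then $R$ has depth at most $4$.
\end{lemma}
\begin{IEEEproof}
For the permutation matrix $\sigma=I_{2^{b-a}}\otimes P^{\otimes a}$, \eqref{eq:braid} gives
\begin{equation}\label{eq:select}
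\sigma\,G_2^{\otimes b}\,\sigma\,G_2^{\otimes b}\,\sigma=I_{2^{b-a}}\otimes G_2^{\otimes a}.
\end{equation}
With $(n,b)$ in place of $(b,a)$, this shows that $U=I_{2^{n-b}}\otimes G_2^{\otimes b}$ has depth at most $2$. Number the coordinates cell by cell, and let $\Sigma$ be the direct sum of the matrices $\sigma$ of the cells. Then \eqref{eq:select} gives $R=\Sigma U\Sigma U\Sigma$.
\end{IEEEproof}

\begin{definition}
Let $S,S'$ be disjoint sets of coordinates and $N$ an $|S|\times|S'|$ matrix. The \emph{shear} $T_{S,S'}(N)$ replaces $\bv x_{S'}$ by $\bv x_{S'}+\bv x_SN$ and fixes all other coordinates.
\end{definition}

We need three identities. First, $T_{S,S'}(N)T_{S,S'}(N')=T_{S,S'}(N+N')$. Second, if an invertible $R$ acts as $R_S$ on $S$, as $R_{S'}$ on $S'$, and as the identity elsewhere, then
\begin{equation}\label{eq:conj}
R\,T_{S,S'}(N)\,R^{-1}=T_{S,S'}(R_SNR_{S'}^{-1}).
\end{equation}
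Third, for pairwise disjoint $S,S',S''$ we have the commutator identity familiar from \cite{BC},
\begin{equation}\label{eq:comm}
\bigl(T_{S,S'}(N)\,T_{S',S''}(N')\bigr)^2=T_{S,S''}(NN').
\end{equation}
It lets us borrow the coordinates in $S'$, whatever they hold, and return them unchanged.

Call $N$ a \emph{matching} if it has at most a single one in each row and column. The shear of a matching acts as $G_2$ on some disjoint pairs of coordinates. By Lemma \ref{lem:cells} with $b=1$, it has depth at most $4$.

\begin{lemma}\label{lem:sparse}
If $N$ contains at most $l/(4n+10)$ ones, then $T_{S,S'}(N)$ has depth at most $88$.
\end{lemma}
\begin{IEEEproof}
Let $N$ contain $e\ge1$ ones. Deleting zero rows and columns does not change the shear, so assume $|S|,|S'|\le e$. Let $2^b$ be the least power of two that is at least $e$.

Give each row of $N$ a block of borrowed coordinates, whose size is the weight of the row rounded up to a power of two. These blocks have total size less than $2e$. Pack blocks of equal size into cells of size $2^b<2e$. There are at most $n+1$ sizes, so the union $W$ of these cells has at most $2e(n+2)$ coordinates. Treat the columns of $N$ in the same way to obtain $W'$. Since $2e+4e(n+2)\le l$, we can take $S,W,W',S'$ pairwise disjoint.

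Let $N_1$ be the $|S|\times|W|$ matrix whose rows are the indicators of the row blocks. Let $N_3$ be the $|W'|\times|S'|$ matrix whose columns are the indicators of the column blocks. For each one of $N$, join an unused coordinate of its row block to an unused coordinate of its column block. This defines a matching $N_2$ with $N=N_1N_2N_3$.

Let $R$ act as $I_{2^{b-a}}\otimes G_2^{\otimes a}$ on each cell of $W$ that holds blocks of size $2^a$, and as the identity outside $W$. Then $R=R^{-1}$ has depth at most $4$ by Lemma \ref{lem:cells}. Match each element of $S$ to the last coordinate of its block. Since the last row of $G_2^{\otimes a}$ consists of ones, \eqref{eq:conj} turns the shear of this matching into $T_{S,W}(N_1)$. The latter therefore has depth at most $12$. Using the first column of $G_2^{\otimes a}$, we get the same bound for $T_{W',S'}(N_3)$.

By \eqref{eq:comm}, $T_{S,W'}(N_1N_2)$ has depth at most $2(12+4)=32$, and $T_{S,S'}(N)$ has depth at most $2(32+12)=88$.
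\end{IEEEproof}

We also need one shear that reads almost all coordinates, to which Lemma \ref{lem:sparse} does not apply. It computes the syndrome of a Tanner code \cite{Tanner} on a Wenger graph \cite{Wenger,CLL}. The distance estimate is the expander-code argument of Sipser and Spielman \cite{SS}. It needs a local code of length $q$ and distance well above $\sqrt q$, which Theorem \ref{thm:LY} supplies.

\begin{lemma}\label{lem:tanner}
Let $\theta=10^{-5}$ and fix $m\ge2$. For all large $q=16^a$, one can construct in time polynomial in $q$ a matrix $H$ with $q^{m+1}$ rows and at most $2q^{m+1-\theta}$ columns such that:
\begin{itemize}
\item[i)] every row of $H$ has weight at most $2q$;
\item[ii)] if $\bv x\ne\bv 0$ and $\bv xH=\bv 0$, then $w(\bv x)\ge q^m$;
\item[iii)] for every $c\ge1$, any shear with matrix $I_c\otimes H$ has depth at most $7688$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
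\emph{The local code.} Call a row of $A^{\otimes a}$ \emph{weak} if its partial distance is less than $d=q^{0.51}$. By Theorem \ref{thm:LY}, the base-$16$ logarithm of the partial distance of a random row is a sum of $a$ independent variables in $[0,1]$, each of mean $E(A)>0.518$. By Hoeffding's inequality, the fraction of weak rows is at most $\exp(-2\cdot0.008^2a)\le q^{-\theta}$. The other rows span a code of minimum distance at least $d$. A vector $\bv v$ lies in this code exactly when $\bv v(A^{-1})^{\otimes a}$ vanishes at the weak indices.

\emph{The graph.} Take the incidence graph between the points of $\F_q^m$ and the affine lines with directions $(1,\xi,\dots,\xi^{m-1})$, $\xi\in\F_q$. It is $q$-regular, with $q^m$ vertices on each side and $q^{m+1}$ edges. Let $\Gamma$ be its real point--line incidence matrix. The additive characters of $\F_q^m$ diagonalize $\Gamma\Gamma^T$. The character indexed by $(\alpha_0,\dots,\alpha_{m-1})\ne\bv 0$ has eigenvalue
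\[
q\cdot\Bigl|\Bigl\{\xi\in\F_q:\sum\nolimits_j\alpha_j\xi^j=0\Bigr\}\Bigr|\le(m-1)q .
\]
So the second singular value of $\Gamma$ is at most $\lambda=\sqrt{mq}$.

Index $\bv x$ by the edges, and let $\bv x_v$ be its restriction to the $q$ edges at a vertex $v$. Define $\bv xH$ to list, for every $v$, the entries of $\bv x_v(A^{-1})^{\otimes a}$ at the weak indices. The number of columns and i) follow.

\emph{Proof of ii).} Let the support of $\bv x$ touch $k_1$ points and $k_2$ lines, and put $k=\sqrt{k_1k_2}>0$. Each touched vertex meets at least $d$ edges of the support. With the expander mixing lemma, this gives
\[
dk\le w(\bv x)\le q^{1-m}k^2+\lambda k .
\]
Hence $k\ge(d-\lambda)q^{m-1}$ and $w(\bv x)\ge d(d-\lambda)q^{m-1}$. This is at least $q^m$ for large $q$.

\emph{Proof of iii).} By Gauss--Jordan elimination, $A^{-1}$ is a product of permutation matrices and at most $240$ copies of $G_2\oplus I_{14}$. By \eqref{eq:braid},
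\[
G_2\oplus I_{14}=\sigma(I_8\otimes G_2)\sigma(I_8\otimes G_2)\sigma,
\qquad \sigma=P\oplus I_{14}.
\]
Taking Kronecker powers, we see that $(A^{-1})^{\otimes a}$ is a product of permutation matrices and at most $480$ copies of $(I_8\otimes G_2)^{\otimes a}$. After renumbering the coordinates, this last matrix is $I_{8^a}\otimes G_2^{\otimes a}$.

Consider the checks at the points, in all $c$ copies of the graph. The points partition the edges into cells of size $q$. Let $R$ act as $(A^{-1})^{\otimes a}$ on these cells and as the identity elsewhere. By Lemma \ref{lem:cells}, $R$ has depth at most $4\cdot480=1920$. By \eqref{eq:conj}, the shear of these checks is $RTR^{-1}$, where $T$ is the shear of the matching that selects the weak indices. The checks at the lines are handled in the same way. The total depth is at most $2(2\cdot1920+4)=7688$.
\end{IEEEproof}

\section{Main Results}

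In the matrix constructed below, almost all inputs are \emph{data}. A light nonzero data vector has a nonzero syndrome under $H$. We require this syndrome to be followed by a chain of auxiliary vectors, each at least $\Delta$ times heavier than the previous one as long as the weights stay small. The substitution of a decoding instance into every coordinate goes back to \cite{ABSS}. Here an expander between consecutive links keeps the lengths from growing.

Computing the chain link by link would make the depth grow with the number of links. We instead leave the auxiliary vectors free, check all links at once, and make any violation heavy. The last step uses one expander for each range of weights, in the manner of the range detectors of G\'al \emph{et al.} \cite{Gal}.

\begin{lemma}\label{lem:main}
Fix a rational $\delta$ with $0<\delta\le1/10$. There are $\beta>0$ and a polynomial-time algorithm that maps each pair $(Q,\bv t)$ with $\nu$ large to the following objects: a polarizing matrix $G$ of size $l=2^n\ge\nu$, a factorization of $G$ of depth at most $8000$, and a set $X$ of at least $l-l^{1-\beta}$ row indices. They satisfy:
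\begin{itemize}
\item[i)] if $\Delta\le\nu^\delta$, then $D_{G,i}\le l^{3\delta}$ for all $i\in X$;
\item[ii)] if $\Delta\ge\nu^{1-\delta}$, then $D_{G,i}\ge l^{1-2\delta}$ for all $i\in X$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
All implied constants depend only on $\delta$, and the inequalities are asserted for large $\nu$.

\emph{Step 1) Parameters.} Put
\[
m=\lceil1/\delta\rceil,\qquad \beta=\frac{\theta}{2(m+2)},\qquad r=\lceil2/\beta\rceil .
\]
Let $q$ be the least power of $16$ for which $l=q^{m+2}\ge\nu^r$. Then $4\beta<\delta$ and
\begin{equation}\label{eq:par}
\begin{gathered}
\nu^r\le l\le16^{m+2}\nu^r,\qquad \nu\le l^{\beta/2},\\
q\le l^\delta,\qquad q^\theta=l^{2\beta}.
\end{gathered}
\end{equation}
Take $H$ from Lemma \ref{lem:tanner}. Let $J=\lceil(1-4\beta)n\rceil$. For $1\le j\le J$, let $V_j$ be the matrix in \eqref{eq:expand} for $K=2^j$, and let $M_j$ be its number of columns. Then
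\begin{equation}\label{eq:Mj}
2^{J-j}M_j\le\kappa\,2^J2^{j\beta}\le2\kappa\,l^{1-3\beta}.
\end{equation}
Write $V=V_J$ and $M=M_J$.

\emph{Step 2) The matrix.} Let $c=q-\lfloor ql^{-\beta}\rfloor$. We use a data register $\bv x$ of length $cq^{m+1}$, and free registers $\bv y_1,\dots,\bv y_r$ of length $M\nu$ each. Further registers $\bv y_0$, $\bv z=(\bv z_1,\dots,\bv z_r)$, $\bv z'_j$ and $\bv z''_j$ receive the following quantities, in this order:
\begin{align}
\bv y_0&=\bv x(I_c\otimes H),\label{eq:s1}\\
\bv z_k&=\bv y_k(I_M\otimes Q)+(\bv y_{k-1}V)\otimes\bv t,\label{eq:s2}\\
\bv z'_j&=\bv zV_j,\label{eq:s3}\\
\bv z''_j&=\bv z'_j\text{ repeated }2^{J-j}\text{ times}.\label{eq:s4}
\end{align}
Here $1\le k\le r$ and $1\le j\le J$.

The register $\bv y_0$ has length at most $2lq^{-\theta}=2l^{1-2\beta}$. By \eqref{eq:par} and \eqref{eq:Mj}, all registers other than $\bv x$ have total length $O(l^{1-2\beta})$. The number of coordinates outside $\bv x$ is $\lfloor ql^{-\beta}\rfloor l/q$, which lies between $l^{1-\beta}/2$ and $l^{1-\beta}$. So the registers fit into $l$ coordinates.

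Number the coordinates as follows. First come the receiving registers and the unused coordinates. Next comes the set $X$ of data coordinates. The free registers come last. Each of \eqref{eq:s1}--\eqref{eq:s4} defines one shear, which adds the right-hand sides to the registers named on the left. Let $G$ be the product of these four shears, in order. It is invertible.

The first shear has depth at most $7688$. The matrix of the second contains at most
\[
r\bigl(M\nu^2+O(l^{1-2\beta})\kappa\nu\bigr)
\]
ones. Those of the third and fourth contain $O(J\kappa l^{1-2\beta})$ ones. All three counts are $O(n\kappa l^{1-3\beta/2})$, hence at most $l/(4n+10)$. By Lemma \ref{lem:sparse}, $G$ has depth at most $7688+3\cdot88<8000$.

Fix $i\in X$, and consider the inputs $\bv u$ in the definition of $D_{G,i}$. They vanish on the receiving registers and the unused coordinates. Their data part $\bv x$ has its first one at position $i$, and $\bv y_1,\dots,\bv y_r$ are arbitrary. The word $\bv uG$ consists of $\bv x,\bv y_1,\dots,\bv y_r$, the vectors \eqref{eq:s1}--\eqref{eq:s4}, and zeros. If $w(\bv x)=1$, then $\bv y_0\ne\bv 0$ by Lemma \ref{lem:tanner}. So $D_{G,i}\ge2$ and $G$ is polarizing.

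\emph{Step 3) Proof of i).} Let $\bv vQ=\bv t$ with $w(\bv v)\le\nu^\delta$. Take for $\bv x$ the unit vector at $i$, and choose successively
\[
\bv y_k=(\bv y_{k-1}V)\otimes\bv v,\qquad 1\le k\le r.
\]
Then $\bv z=\bv 0$, so all $\bv z'_j$ and $\bv z''_j$ vanish. Also $w(\bv y_0)\le2q$ and $w(\bv y_k)\le\kappa\nu^\delta w(\bv y_{k-1})$. By \eqref{eq:par},
\[
D_{G,i}\le1+2q(r+1)(\kappa\nu^\delta)^r=O(\kappa^rl^{2\delta})\le l^{3\delta}.
\]

\emph{Step 4) Proof of ii).} By \eqref{eq:par} and $4\beta<\delta$, each of the three numbers
\[
2^{J-1},\qquad q^m=l/q^2,\qquad \Delta^r
\]
is at least $l^{1-2\delta}$. Suppose that one of the words $\bv uG$ above has weight less than $l^{1-2\delta}$. Then every register has weight less than $2^J$.

If $\bv z\ne\bv 0$, choose $1\le j\le J$ with $2^{j-1}\le w(\bv z)\le2^j$. By \eqref{eq:expand},
\[
w(\bv z''_j)=2^{J-j}w(\bv zV_j)\ge2^{J-1},
\]
which is impossible. Hence $\bv z=\bv 0$.

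Since $0<w(\bv x)<q^m$, Lemma \ref{lem:tanner} gives $\bv y_0\ne\bv 0$. Split $\bv y_k$ into $M$ blocks of length $\nu$. By \eqref{eq:s2} and $\bv z_k=\bv 0$, every block $\bv v$ indexed by the support of $\bv y_{k-1}V$ satisfies $\bv vQ=\bv t$. Using \eqref{eq:expand} again, we get
\[
w(\bv y_k)\ge\Delta\,w(\bv y_{k-1}V)\ge\Delta\,w(\bv y_{k-1}).
\]
Thus $w(\bv y_r)\ge\Delta^r$, a contradiction.
\end{IEEEproof}

\begin{theorem}\label{thm:det}
Fix $0<\epsilon<1/2$. It is NP-hard, under deterministic polynomial-time reductions, to distinguish polarizing matrices with $E(G)\le\epsilon$ from those with $E(G)\ge1-\epsilon$. This holds even if $G$ is given together with a factorization of depth at most $8000$.
\end{theorem}
\begin{IEEEproof}
Apply Theorem \ref{thm:song} and Lemma \ref{lem:main} with $\delta\le\min\{\epsilon/4,1/10\}$. Every term $\log_lD_{G,i}$ lies in $[0,1]$. So a satisfiable formula gives
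\[
E(G)\le3\delta+l^{-\beta}\le\epsilon,
\]
and an unsatisfiable one gives
\[
E(G)\ge(1-2\delta)(1-l^{-\beta})\ge1-\epsilon .
\]
\end{IEEEproof}

\begin{corollary}\label{cor:approx}
The following statements hold for polarizing matrices of depth at most $8000$ and every $0<\epsilon<1/2$.
\begin{itemize}
\item[i)] Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $E(G)$ within additive error $1/2-\epsilon$, or within any constant factor.
\item[ii)] Unless $\mathrm{NP}=\mathrm{coNP}$, no polynomial-time verifier accepts some polynomial-length certificate whenever $E(G)\ge1-\epsilon$, and none when $E(G)\le\epsilon$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
For i), apply Theorem \ref{thm:det} with a smaller $\epsilon$. A verifier as in ii) would give short certificates of unsatisfiability.
\end{IEEEproof}

\noindent\textbf{Remark}: A Kronecker factorization into small matrices is, by Theorem \ref{thm:LY}, a short certificate for the exponent. Part ii) limits every efficiently checkable method of this kind.

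\medskip
We next raise the upper threshold. Let $h$ be the binary entropy function on $[0,1/2]$, and put
\[
\gamma=\int_0^1\log\frac1{h^{-1}(t)}\,dt\approx3.65 .
\]
The Gilbert--Varshamov argument of \cite{KSU} yields matrices of exponent at least $1-(\gamma+o(1))/\log l$. The next theorem shows that even matrices this good are hard to recognize. It places no restriction on the depth.

\begin{theorem}\label{thm:rand}
For every $\epsilon>0$, there is a randomized polynomial-time map from 3-CNF formulas to polarizing matrices $G'$ with the following properties. A satisfiable formula always gives $E(G')\le\epsilon$. An unsatisfiable formula gives, with probability at least $2/3$,
\[
E(G')\ge1-\frac{\gamma+\epsilon}{\log l},
\]
where $l$ is the size of $G'$.
\end{theorem}
\begin{IEEEproof}
Take $G$ and $X$ from Theorem \ref{thm:song} and Lemma \ref{lem:main}, with $\delta\le\min\{\epsilon/7,1/10\}$. Let $p=2^{-\lfloor(1-3\delta)n\rfloor}$, so that $l^{3\delta}\le pl\le2l^{3\delta}$. Let $B_0$ be an $l\times l$ matrix whose entries are independent and equal to one with probability $p$.

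Let $f$ be the corank of $B_0$, and choose an invertible submatrix of size $l-f$. Its Schur complement is zero. Adding $I_f$ to the complementary block therefore gives an invertible matrix $B$. For every $\bv x$, the words $\bv xB$ and $\bv xB_0$ differ in at most $f$ positions.

Output $G'=GB$, with two exceptions. If some row of $B_0$ has weight above $2pl$, or if $GB$ is not polarizing, output $G$. The second condition can be tested greedily, starting from the last row.

\emph{Case 1) The formula is satisfiable.} Right multiplication by $B$ increases weights by a factor of at most $2pl+1$. So $D_{G',i}\le l^{3\delta}(4l^{3\delta}+1)$ for $i\in X$, and $E(G')\le7\delta$.

\emph{Case 2) The formula is unsatisfiable.} By the Chernoff bound, the first exception has probability $o(1)$. If $w(\bv x)=k$, the entries of $\bv xB_0$ are independent, and each is zero with probability $(1+(1-2p)^k)/2$. For $k\ge l^{1-2\delta}$ and any $\bv y$, it follows that
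\begin{equation}\label{eq:unif}
\Pr[\bv xB_0=\bv y]\le2^{-l}\bigl(1+e^{-2l^\delta}\bigr)^l\le2^{1-l}.
\end{equation}
For $1\le k<l^{1-2\delta}$, the inequality $(1+e^{-2t})/2\le e^{-\min\{t,1\}/2}$, valid for $t\ge0$, gives
\[
\Pr[\bv xB_0=\bv 0]\le\exp(-kl^{2\delta}/2).
\]
There are at most $l^k$ vectors of weight $k$. Summing over all $\bv x$, we find that the expectation of $2^f$ is at most $3+o(1)$. Hence $f\le n$ with probability $1-O(1/l)$.

For $i\in X$ with $i\ge l^{3/4}$, put $\rho_i=h^{-1}((i-2n)/l)$. A Hamming ball of radius $\rho_il$ has at most $2^{lh(\rho_i)}=2^i/l^2$ points. The minimum defining $D_{G,i}$ ranges over $2^{l-i}$ words, all of weight at least $l^{1-2\delta}$. By \eqref{eq:unif}, the probability that $B_0$ maps one of them to a word of weight at most $\rho_il$ is at most $2/l^2$. So, with probability $1-o(1)$,
\[
D_{GB,i}\ge\rho_il-n\quad\text{for all these } i.
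\]
Since $h(\rho)\le2\sqrt\rho$, we have $\rho_il\ge\sqrt l/5$. Thus $D_{GB,i}\ge(1-o(1))\rho_il$, uniformly in $i$. In particular, $GB$ is polarizing.

There are at most $l^{1-\beta}+l^{3/4}$ other rows, and each has $\log(l/D_{GB,i})\le n$. The integrand defining $\gamma$ is positive and decreasing. Therefore
\begin{align*}
(1-E(GB))\log l&=\frac1l\sum_{i=1}^l\log\frac{l}{D_{GB,i}}\\
&\le\frac1l\sum_{i\in X,\ i\ge l^{3/4}}\log\frac1{\rho_i}+o(1)\\
&\le\gamma+o(1).
\end{align*}
\end{IEEEproof}

\section{An Example and the Limits of Hardness}

Every Kronecker power of $G_2$ has exponent $1/2$. Lemma \ref{lem:main} shows that a fixed number of interleaved copies can come arbitrarily close to either end of the interval $[0,1]$.

\begin{example}
Let $Q=I_\nu$. If $\bv t$ is the all-one vector, then $\Delta=\nu$. If $\bv t$ is a unit vector, then $\Delta=1$. For every $\epsilon>0$, these choices give two explicit infinite families of polarizing matrices of depth at most $8000$, with exponents at least $1-\epsilon$ and at most $\epsilon$, respectively. Multiplication by any of them takes at most $4000\,l\log l$ additions.
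\end{example}

The following elementary bounds show how little the thresholds of Section IV can be moved.

\begin{theorem}\label{thm:limits}
Let $G$ be an invertible $l\times l$ matrix.
\begin{itemize}
\item[i)] $E(G)\le1-(\log e-o(1))/\log l$.
\item[ii)] For fixed $0<\tau\le1$, a number $\tilde E$ with $\tau E(G)\le\tilde E\le E(G)$ can be computed in time $2^{O(l^\tau\log l)}$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Part i) is the usual redundancy bound. The last $l-i$ rows span a code of dimension $l-i$, and each of its cosets contains a word that vanishes on an information set. Hence $D_{G,i}\le i$ and $E(G)\le(\log l!)/(l\log l)$. Stirling's formula gives i).

For ii), list all nonzero $\bv x$ of weight at most $l^\tau$, and find the first one in each $\bv xG^{-1}$. This determines $\min\{D_{G,i},l^\tau\}$ for every $i$. Let $\tilde E$ be the mean of the base-$l$ logarithms of these numbers. The claim follows from $\tau t\le\min\{t,\tau\}\le t$ for $t\in[0,1]$.
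\end{IEEEproof}

By i), the distance from $1$ of the upper threshold in Theorem \ref{thm:rand} is optimal up to a constant factor. For the lower threshold, let $\epsilon(l)\to0$ and fix $c>0$. By ii), $E(G)\le\epsilon(l)$ can be distinguished from $E(G)\ge c$ in time $2^{O(l^\eta)}$ for every $\eta>0$. So the constant $\epsilon$ in Theorems \ref{thm:det} and \ref{thm:rand} cannot be replaced by a vanishing function unless NP has subexponential-time algorithms (randomized ones in the case of Theorem \ref{thm:rand}).

\section{Conclusions}

The Lee--Yang formula determines the exponent of a Kronecker product exactly. We showed that once a fixed number of Kronecker powers of $G_2$ are multiplied with interleavers, it is NP-hard to tell an exponent near $0$ from one near $1$. For unrestricted matrices, randomized reductions extend the hardness to the Gilbert--Varshamov bound. These are worst-case asymptotic statements, and they say nothing about a particular family such as shortened BCH matrices.

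We did not optimize the number $8000$. The least depth at which hardness begins is open, and the first case to consider is a row permutation of a single Kronecker power. We also leave open whether Theorem \ref{thm:rand} holds under deterministic reductions or at bounded depth.

\begin{thebibliography}{99}

\bibitem{Arikan} E.~Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, pp.~3051--3073, 2009.

\bibitem{AT} E.~Ar{\i}kan and E.~Telatar, ``On the rate of channel polarization,'' in \emph{Proc. IEEE ISIT}, 2009.

\bibitem{KSU} S.~B. Korada, E.~\c{S}a\c{s}o\u{g}lu, and R.~Urbanke, ``Polar codes: Characterization of exponent, bounds, and constructions,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~12, pp.~6253--6264, 2010.

\bibitem{Presman} N.~Presman, O.~Shapira, S.~Litsyn, T.~Etzion, and A.~Vardy, ``Binary polarization kernels from code decompositions,'' arXiv:1410.8433.

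\bibitem{Trofimiuk} G.~Trofimiuk, ``Fast search method for large polarization kernels,'' arXiv:2310.08369.

\bibitem{LY} M.-K. Lee and K.~Yang, ``The exponent of a polarizing matrix constructed from the Kronecker product,'' arXiv:1108.3417.

\bibitem{Benammar} M.~Benammar, V.~Bioglio, F.~Gabry, and I.~Land, ``Multi-kernel polar codes: Proof of polarization and error exponents,'' arXiv:1709.10371.

\bibitem{BMT} E.~Berlekamp, R.~McEliece, and H.~van Tilborg, ``On the inherent intractability of certain coding problems,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, pp.~384--386, 1978.

\bibitem{ABSS} S.~Arora, L.~Babai, J.~Stern, and Z.~Sweedyk, ``The hardness of approximate optima in lattices, codes, and systems of linear equations,'' \emph{J. Comput. Syst. Sci.}, vol.~54, no.~2, pp.~317--331, 1997.

\bibitem{OpenAI} OpenAI, technical report, 2026, Ch.~7, as cited in \cite{Song}.

\bibitem{Song} Z.~Song, ``Hardness of Euclidean closest vector within $n^{1/2-\epsilon}$ and binary nearest codeword within $n^{1-\epsilon}$,'' Cryptology ePrint Archive, Paper 2026/1655.

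\bibitem{Gao} S.~Gao, ``Mathematics and efficiency of Song's CVP hardness reduction,'' arXiv:2610.39211.

\bibitem{FV} A.~Fazeli and A.~Vardy, ``On the scaling exponent of binary polarization kernels,'' in \emph{Proc. 52nd Allerton Conf.}, 2014.

\bibitem{GUV} V.~Guruswami, C.~Umans, and S.~Vadhan, ``Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes,'' \emph{J. ACM}, vol.~56, no.~4, 2009.

\bibitem{BC} M.~Ben-Or and R.~Cleve, ``Computing algebraic formulas using a constant number of registers,'' \emph{SIAM J. Comput.}, vol.~21, no.~1, pp.~54--58, 1992.

\bibitem{Tanner} R.~M. Tanner, ``A recursive approach to low complexity codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~5, pp.~533--547, 1981.

\bibitem{Wenger} R.~Wenger, ``Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s,'' \emph{J. Combin. Theory Ser. B}, vol.~52, pp.~113--116, 1991.

\bibitem{CLL} S.~M. Cioab\u{a}, F.~Lazebnik, and W.~Li, ``On the spectrum of Wenger graphs,'' \emph{J. Combin. Theory Ser. B}, vol.~107, pp.~132--139, 2014.

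\bibitem{SS} M.~Sipser and D.~A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, pp.~1710--1722, 1996.

\bibitem{Gal} A.~G\'al, K.~A. Hansen, M.~Kouck\'y, P.~Pudl\'ak, and E.~Viola, ``Tight bounds on computing error-correcting codes by bounded-depth circuits with arbitrary gates,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~10, pp.~6611--6627, 2013.

\end{thebibliography}

\end{document}
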